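\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Usc}{U^{UE}_{\mathrm{sc}}}

\title{Unfairness Bounds in Routing Games by Splitting a Commodity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Su, Alanqary, Ferguson, Wu, Bayen and Sastry identifies the worst-case loaded, average and user equilibrium (UE) unfairness of optimal flows with the steepness of the latency class. We give a short proof for every class of differentiable latency functions that contains the constants, with any number of commodities for loaded and average unfairness and one commodity for UE unfairness. The proof is a single cycle of inequalities. It uses one two-link example, computes no optimal flow, and does without the convexity assumption of the original theorem. Its new step is to relabel some users as a separate commodity, which turns loaded unfairness into average unfairness. The restriction on UE unfairness is necessary: the claimed extension to several commodities is false, already for two commodities and affine latencies. Under the original assumptions, convexity included, we determine the correct multi-commodity value.
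\end{abstract}

\section{Introduction}
A planner who minimizes total latency in a congested network may send some users along much slower routes than others. Three ratios measure this effect within a commodity. \emph{Loaded unfairness} divides the largest experienced latency by the smallest. \emph{UE unfairness} divides the largest by the equilibrium latency. \emph{Average unfairness}, introduced by Su et al.\ \cite{su}, divides the mean by the smallest.

Theorem 1 of \cite{su} states that the three measures have the same worst case over optimal flows, namely the steepness $\gamma(\cL)$ of the latency class $\cL$. It assumes that $\cL$ contains the constants and that each $\ell\in\cL$ is differentiable with $x\ell(x)$ convex. The proof takes two of the equalities from \cite{css,rough} and proves matching upper and lower bounds for the third. Known comparisons between the measures shorten this route \cite[Remark 7, Propositions 1 and 2]{su}, but two extremal constructions remain, one for UE unfairness and one for average unfairness. The second computes an optimal flow, relies on convexity to certify it, and sends the demand to infinity.

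In this work, we show that the second construction is unnecessary. A flow stays optimal when some of its users are declared to be a new commodity. If we draw almost all of these users from a slow path and the rest from a fast one, their average unfairness is almost the ratio of the two latencies. So average unfairness, which is at most loaded unfairness at each flow, is at least loaded unfairness in the worst case. With this reversed inequality, the only calculus needed is the first-order necessary condition for a minimum.

Our contributions are the following.
\begin{enumerate}
\item We give a self-contained proof that the three worst cases equal $\gamma(\cL)$ for every differentiable class containing the constants, with UE unfairness taken over single-commodity instances (Theorem~\ref{thm:main}). The earlier arguments are also short. What we remove from them is the second construction, all computation of optimal flows, and convexity.
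\item We show that the UE equality fails for several commodities, contrary to \cite[Remark 6]{su} (Example~\ref{ex:multi}). Under the assumptions of \cite{su}, the multi-commodity value is the supremum of $\ell(y)/\ell(x)$ over $\ell\in\cL$ and $x,y>0$ (Proposition~\ref{prop:multi}). This part is not used in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Related Work}
\textbf{Unfairness of optimal flows.}
Roughgarden \cite[Theorem 3.1]{rough} proved the steepness bound for single-commodity UE unfairness, and Correa, Schulz and Stier-Moses \cite[Theorem 4.2]{css} proved it for loaded unfairness. The names of these two measures come from Jahn et al.\ \cite{jahn}. Several steps below are taken from this literature and reproved in full. The marginal cost inequality \eqref{eq:foc} is classical \cite{bmw}. Lemma~\ref{lem:upper} compares latency with marginal cost as in \cite{rough,css}, and its use for average unfairness is noted in \cite[Remark 7]{su}. The two-link example and the cost comparison in Lemma~\ref{lem:lower} go back to \cite{rough}; see also \cite[Proposition 2]{su}. To our knowledge, the splitting step (Lemma~\ref{lem:split}) and the resulting proof without convexity are new.

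\textbf{Multiple commodities.}
Correa et al.\ \cite{css} showed that, with several sources and linear latencies, the maximum latency of an equilibrium can be arbitrarily far from the best possible. Example~\ref{ex:multi} goes in the other direction: a commodity is arbitrarily worse off at the optimum than at equilibrium. It uses the three-vertex graph of \cite[Example 4]{su} with different latencies and rates.

\section{Preliminaries}
We use the model of \cite{su}.

\subsection{The Model}
An \emph{instance} consists of a finite directed graph, finitely many \emph{commodities}, and a nonnegative, continuous, nondecreasing \emph{latency function} $\ell_e$ on $[0,\infty)$ for each edge $e$. Parallel edges are allowed. Commodity $i$ has a source $s_i$, a destination $t_i$, a rate $r_i>0$, and the nonempty set $\cP_i$ of all simple $s_i$-$t_i$ paths. A \emph{feasible flow} $f$ assigns amounts $f_P\ge0$ to paths so that $\sum_{P\in\cP_i}f_P=r_i$ for each $i$. A path is \emph{used} if $f_P>0$. Edge loads, path latencies and the \emph{cost} are
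\[
f_e=\sum_{P\ni e}f_P,\qquad
\ell_P(f)=\sum_{e\in P}\ell_e(f_e),\qquad
C(f)=\sum_P f_P\,\ell_P(f)=\sum_e f_e\,\ell_e(f_e).
\]
A latency function $\ell$ is called \emph{standard} when $x\ell(x)$ is convex.

\subsection{Nash and Optimal Flows}
A feasible flow is a \emph{Nash flow} if each commodity uses only paths of minimum latency. Nash flows exist, and this minimum latency $\lambda_i$ of commodity $i$ is the same in all of them \cite{bmw,rt}. These facts, which make UE unfairness well defined, are the only results that we quote.

A feasible flow is \emph{optimal} if it minimizes $C$. Optimal flows exist by compactness. For differentiable latency functions, define the \emph{marginal costs}
\[
\hat\ell(x)=(x\ell(x))'=\ell(x)+x\ell'(x)\ge\ell(x),\qquad
\hat\ell_P(f)=\sum_{e\in P}\hat\ell_e(f_e).
\]
Moving traffic from a used path $P\in\cP_i$ to a path $Q\in\cP_i$ changes the cost at the initial rate $\hat\ell_Q(f)-\hat\ell_P(f)$, since shared edges cancel. Hence every optimal flow $f$ satisfies
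\begin{equation}\label{eq:foc}
\hat\ell_P(f)\le\hat\ell_Q(f)\qquad\text{for all }P,Q\in\cP_i\text{ with }f_P>0.
\end{equation}

\subsection{Unfairness}
We set $0/0=1$ and $a/0=\infty$ for $a>0$. The ratio $a/b$ is then nondecreasing in $a\ge0$ and nonincreasing in $b\ge0$. Given a feasible flow $f$, let $M_i$ and $m_i$ be the largest and smallest latencies of used paths in $\cP_i$, and let $\mu_i=r_i^{-1}\sum_{P\in\cP_i}f_P\,\ell_P(f)$ be the mean latency. Thus $m_i\le\mu_i\le M_i$.

\begin{definition}[Unfairness measures]
The loaded, average and UE unfairness of $f$ are
\[
U^L(f)=\max_i\frac{M_i}{m_i},\qquad
U^A(f)=\max_i\frac{\mu_i}{m_i},\qquad
U^{UE}(f)=\max_i\frac{M_i}{\lambda_i}.
\]
Their suprema over all optimal flows of all instances with latency functions in $\cL$ are denoted by $U^L(\cL)$, $U^A(\cL)$ and $U^{UE}(\cL)$. We write $\Usc(\cL)$ for the last supremum restricted to single-commodity instances.
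\end{definition}

\section{Unfairness Bounds and the Number of Commodities}
\subsection{Unfairness Bounds}
We now state the main theorem and prove it.

\begin{definition}[Steepness]
The steepness of a class $\cL$ of differentiable latency functions is
\[
\gamma(\cL)=\sup_{\ell\in\cL}\,\sup_{x>0}\frac{\hat\ell(x)}{\ell(x)}.
\]
\end{definition}

\begin{assumption}\label{as:diff}
Every function in $\cL$ is differentiable.
\end{assumption}

\begin{assumption}\label{as:const}
Every nonnegative constant function belongs to $\cL$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:diff} and~\ref{as:const},
\[
U^L(\cL)=\Usc(\cL)=U^A(\cL)=\gamma(\cL)\in[1,\infty].
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper}, \ref{lem:split} and~\ref{lem:lower} below give
\[
\gamma(\cL)\ \ge\ U^A(\cL)\ \ge\ U^L(\cL)\ \ge\ \Usc(\cL)\ \ge\ \gamma(\cL).\qedhere
\]
\end{proof}

\begin{remark}
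For loaded and average unfairness, this is \cite[Theorem 1]{su} without the hypothesis that the functions are standard. The UE part of that theorem has three readings. As printed, the definition of $U^{UE}(\cL)$ in \cite{su} takes the supremum of \emph{loaded} unfairness, apparently by a misprint. The result cited for it \cite{rough} concerns $\Usc(\cL)$. Theorem~\ref{thm:main} covers both of these readings. The third, asserted in \cite[Remark 6]{su}, takes UE unfairness over any number of commodities, and Example~\ref{ex:multi} disproves it.
\end{remark}

The three lemmas are stated under Assumptions~\ref{as:diff} and~\ref{as:const}.

\begin{lemma}\label{lem:upper}
$\gamma(\cL)\ge U^A(\cL)$.
\end{lemma}
\begin{proof}
We may assume that $\gamma(\cL)<\infty$. If $f$ is optimal and $P,Q\in\cP_i$ are used, then \eqref{eq:foc} gives
\[
\ell_P(f)\le\hat\ell_P(f)\le\hat\ell_Q(f)\le\gamma(\cL)\,\ell_Q(f).
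\]
Hence $\mu_i\le M_i\le\gamma(\cL)\,m_i$.
\end{proof}

\begin{lemma}[Splitting a commodity]\label{lem:split}
$U^A(\cL)\ge U^L(\cL)$.
\end{lemma}
\begin{proof}
Let $f$ be optimal and let $P,Q\in\cP_i$ be used. Fix $0<\delta<\min\{f_P,f_Q\}$ and $0<\epsilon<1$. Relabel $(1-\epsilon)\delta$ units of the traffic on $P$ and $\epsilon\delta$ units of the traffic on $Q$ as a new commodity, leaving commodity $i$ with rate $r_i-\delta>0$. Give the new commodity its own source, joined to $s_i$ by an edge of latency $0$.

No latency has changed. The flow is still optimal, because merging the two commodities would turn any cheaper flow into one cheaper than $f$. The new commodity has mean latency at least $(1-\epsilon)\ell_P(f)$ and uses a path of latency $\ell_Q(f)$. Thus $U^A(\cL)\ge(1-\epsilon)\ell_P(f)/\ell_Q(f)$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:lower}
$U^L(\cL)\ge\Usc(\cL)\ge\gamma(\cL)$.
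\end{lemma}
\begin{proof}
With one commodity, a Nash flow costs $r_1\lambda_1$ and an optimal flow $f$ costs $r_1\mu_1$. So $m_1\le\mu_1\le\lambda_1$, and $U^L(f)\ge U^{UE}(f)$.

For the second inequality, take $\ell\in\cL$, $x>0$ and $0<c<\hat\ell(x)$. Route $x$ units over two parallel edges with latencies $\ell$ and $c$ (Fig.~\ref{fig:nets}, left). By \eqref{eq:foc}, it is not optimal to put all traffic on the first edge, so an optimal flow has $M_1\ge c$. The latency of the first edge never exceeds $\ell(x)$, so $\lambda_1\le\ell(x)$. Thus $\Usc(\cL)\ge c/\ell(x)$. Let $c\to\hat\ell(x)$ and take the supremum over $\ell$ and $x$. Points with $\hat\ell(x)=0$ can be ignored, since their ratio $0/0=1$ is also that of the constant function $1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,v/.style={circle,draw,minimum size=0.6cm,inner sep=1pt}]
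\node[v] (s) at (0,0.6) {$s_1$};
\node[v] (t) at (3,0.6) {$t_1$};
\draw (s) to[bend left=30] node[above] {$\ell$} (t);
\draw (s) to[bend right=30] node[below] {$c$} (t);
\node[v] (a) at (6,1.2) {$s_1$};
\node[v] (b) at (7.7,0) {$s_2$};
\node[v] (d) at (9.4,1.2) {$t$};
\draw (a) -- node[above] {$x$} (d);
\draw (a) -- node[below left] {$1$} (b);
\draw (b) -- node[below right] {$x$} (d);
\end{tikzpicture}
\caption{The networks of Lemma~\ref{lem:lower} (left) and Example~\ref{ex:multi} (right).}
\label{fig:nets}
\end{figure}

\begin{remark}
Our proof approaches $U^A(\cL)$ with two commodities. If the functions are standard, one commodity suffices, by the construction of \cite[Lemma 2]{su}. In the two-link network, choose $x$ with $\ell(x)>0$, set $c=\hat\ell(x)$, and use a rate $r>x$. The cost $y\ell(y)+c(r-y)$ is convex and stationary at $y=x$. This optimal flow has average unfairness at least $(1-x/r)\hat\ell(x)/\ell(x)$, and we let $r\to\infty$.

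Without convexity, the second commodity can be necessary. Let $\cL$ consist of the constants and the functions $1+x^n/(1+x^n)$ for integers $n\ge1$. The $n$th function has $\hat\ell(1)/\ell(1)=1+n/6$, so $\gamma(\cL)=\infty$. But no edge latency varies by more than a factor of $2$. With one commodity and an optimal flow $f$, sending everything along a path $Q$ therefore costs at most $2r_1\ell_Q(f)$. Hence $\mu_1\le2m_1$.
\end{remark}

\subsection{UE Unfairness with Multiple Commodities}
With several commodities, the comparison $\mu_i\le\lambda_i$ used in Lemma~\ref{lem:lower} is guaranteed only on average over $i$, with weights $r_i$. A small commodity can lose heavily, so $\Usc(\cL)$ cannot be replaced by $U^{UE}(\cL)$ in Theorem~\ref{thm:main}.

\begin{example}\label{ex:multi}
Let $\cL$ be the class of affine functions with nonnegative coefficients. It satisfies all assumptions of \cite[Theorem 1]{su}, and $\gamma(\cL)=2$. In Fig.~\ref{fig:nets} (right), let both commodities have destination $t$, with $r_1=1$ and $r_2=\epsilon\in(0,1/2)$. Sending each commodity along its direct edge gives a Nash flow, so $\lambda_2=\epsilon$. If commodity $1$ diverts $y$ units through $s_2$, the cost is
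\[
(1-y)^2+y+(y+\epsilon)^2,
\]
which is minimized at $y=1/4-\epsilon/2$. In this optimal flow $f$, commodity $2$ has latency $1/4+\epsilon/2$. Therefore $U^{UE}(f)\ge\frac1{4\epsilon}+\frac12$, and $U^{UE}(\cL)=\infty$.
\end{example}

For standard classes, the same mechanism gives the exact value.

\begin{proposition}\label{prop:multi}
Suppose that Assumptions~\ref{as:diff} and~\ref{as:const} hold and that every function in $\cL$ is standard. Then
\[
U^{UE}(\cL)=\kappa(\cL):=\sup_{\ell\in\cL}\,\sup_{x,y>0}\frac{\ell(y)}{\ell(x)}.
\]
\end{proposition}
\begin{proof}
For the upper bound, assume that $\kappa(\cL)<\infty$. For $\ell\in\cL$ and $x\ge0$, convexity gives
\[
\hat\ell(x)\le\lim_{y\to\infty}\frac{y\ell(y)-x\ell(x)}{y-x}=\sup_{y>0}\ell(y).
\]
Let $P\in\cP_i$ be used by an optimal flow $f$, and let $Q\in\cP_i$ be used by a Nash flow $g$. Since $g_e>0$ for $e\in Q$, inequality \eqref{eq:foc} yields
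\[
\ell_P(f)\le\hat\ell_P(f)\le\hat\ell_Q(f)\le\sum_{e\in Q}\sup_{y>0}\ell_e(y)\le\kappa(\cL)\,\ell_Q(g)=\kappa(\cL)\,\lambda_i.
\]

For the lower bound, fix $\ell\in\cL$ and $x,y>0$. A one-edge network has UE unfairness $1$, so we may assume that $\ell$ is not constant. Choose $b>0$ with $\ell'(b)>0$. Then $\hat\ell(b)>\ell(b)$, and by continuity there is $a>b$ with $\hat\ell(b)>\ell(a)$. Choose positive integers $q$ and $n$ such that
\begin{equation}\label{eq:choice}
q\,\hat\ell(b)>q\,\ell(a)+\hat\ell(y)\qquad\text{and}\qquad n(a-b)\ge y.
\end{equation}
Build a network with commodities $0,\dots,n$ and a common destination $t$. Commodity $0$ has rate $x$, and its only path is an edge $e=(s_0,t)$ with latency $\ell$. Each commodity $j\ge1$ has rate $a$ and two paths. One is a private path of $q$ edges, each with latency $\ell$. The other is an edge $(s_j,s_0)$ of constant latency $q\,\ell(a)$, followed by $e$. Keeping every commodity $j\ge1$ on its private path gives a Nash flow, so $\lambda_0=\ell(x)$.

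Let $f$ be optimal, and suppose that $f_e<y$. If some private path carried a load $z\ge b$, then \eqref{eq:foc} and the monotonicity of $\hat\ell$ would give
\[
q\,\hat\ell(b)\le q\,\hat\ell(z)\le q\,\ell(a)+\hat\ell(f_e)\le q\,\ell(a)+\hat\ell(y),
\]
contradicting \eqref{eq:choice}. So every commodity $j\ge1$ sends more than $a-b$ through $e$, and $f_e>n(a-b)\ge y$, again a contradiction. Hence $f_e\ge y$ and $U^{UE}(f)\ge\ell(y)/\ell(x)$.
\end{proof}

\section{Conclusion and Future Work}
For differentiable latency classes containing the constants, one cycle of inequalities shows that the worst cases of loaded, average and single-commodity UE unfairness equal the steepness. The first two agree because a commodity can be split without disturbing optimality. When the functions are also standard, multi-commodity UE unfairness has worst case $\kappa(\cL)$, which is infinite as soon as $\cL$ contains an unbounded function. Example~\ref{ex:multi} depends on very unequal rates, and it would be interesting to find sharp bounds in terms of the smallest share of the total demand held by a commodity.

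\end{document}
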